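# On the Exact Price of Staleness in Model Parallel High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Stale synchronous systems let each machine work with outdated copies of the other machines' parameters. Existing analyses pay for this with a step size that shrinks with the delay, and they do not say how much of the loss is unavoidable. We determine the unavoidable loss exactly for linear regression with a Gaussian design whose columns are split among the machines. For every causal schedule of updates and delays, a scalar recursion gives the smallest asymptotic estimation error achievable at each clock. The lower bound covers *all* algorithms that access the design through matrix-vector products, with arbitrary computation, arbitrary messages, and linearly many products. It is attained by msAMP, a model parallel proximal gradient algorithm with unit step size and one correction term, which needs no knowledge of the schedule and tolerates unbounded adversarial delays. Already for one machine, the lower bound extends the optimality of approximate message passing far beyond Lipschitz algorithms with a fixed number of iterations. We also compute the optimal convergence rate under communication delays.

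## 1 Introduction

A basic task in high-dimensional learning is to estimate $\mathbf x^\star\in\mathbb R^d$ from

$$\mathbf b=A\mathbf x^\star+\mathbf w\in\mathbb R^n, \tag{1}$$

typically by minimizing $\frac12\|A\mathbf x-\mathbf b\|^2+g(\mathbf x)$ with a separable regularizer $g$. A *model parallel* system splits the columns as $A=[A_1,\dots,A_p]$ and gives block $A_i$ to machine $i$. Under the bulk synchronous (BSP) mechanism the machines wait for each other after every update. Under the stale synchronous (SSP) mechanism they proceed with information that may be up to $s$ clocks old.

Zhou, Yu, Dai, Liang and Xing [26] introduced msPG, the proximal gradient algorithm for this setting, and proved convergence for step sizes of order $1/s$. Their experiments were more favorable than their theory, since moderate staleness hardly changed the progress per iteration. This leaves the central question about such systems open: *given the times at which machines compute and the delays with which they hear each other, how accurate can any algorithm be at a given clock?* We answer it for Gaussian designs with $d$ proportional to $n$.

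Our contributions are as follows.

1) We propose msAMP, which adds to msPG a stale version of the Onsager correction from approximate message passing (AMP) [10]. Its error follows a scalar recursion on every schedule (Theorem 1), and it solves the Lasso with unit step size (Theorem 2).

2) We show that msAMP with the posterior mean as its proximal map is optimal on every causal schedule and at every clock. Theorem 3 is the upper bound. Our main result, Theorem 4, is the matching lower bound for all matrix-vector algorithms.

3) We derive the exact optimal rate under heterogeneous delays (Theorem 5).

4) We give a parameter server implementation with essentially the same cost per update as msPG.

We recall some tools in §2 and formulate the problem in §3. The results are in §4, with proofs in the appendix. The implementation is in §5 and two examples are in §6. Related work and conclusions follow in §7 and §8.

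## 2 Preliminaries

We write $P_U$ for the orthogonal projection onto a subspace $U$, and $P_U^\perp=I-P_U$. Throughout, $Z$ is a standard normal variable independent of everything else.

**Definition 1 (Scalar channel).** For a bounded random variable $X$ and $\gamma\ge0$,
$$\mathrm{mmse}(\gamma):=\mathbb E\,\mathrm{Var}(X\mid\sqrt\gamma X+Z).$$

If $X$ is not constant, this function is continuously differentiable with negative derivative [14]. The posterior mean $y\mapsto\mathbb E[X\mid X+\sqrt vZ=y]$ has derivative $\mathrm{Var}(X\mid X+\sqrt vZ=y)/v$, so it is Lipschitz. It is also the proximal map of a possibly nonconvex regularizer [13].

**Definition 2 (Rényi divergence of order two).** $D(P\|Q):=\log\mathbb E_Q[(dP/dQ)^2]$.

This divergence adds over independent coordinates. For $0<a<2a'$, direct integration gives

$$D\big(\mathcal N(\mu,a)\,\|\,\mathcal N(\mu',a')\big)=\frac{(\mu-\mu')^2}{2a'-a}-\frac12\log\Big(1-\big(1-\tfrac a{a'}\big)^2\Big). \tag{2}$$

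We also use the following standard principle (cf. [3]).

**Lemma 1 (Adaptive conditioning).** *Let $G$ be a Gaussian vector, and observe $L_1G,\dots,L_kG$, where each linear map $L_l$ is a measurable function of the earlier observations. Then the conditional law of $G$ is the one obtained by treating $L_1,\dots,L_k$ as fixed.*

This follows by induction, because $L_l$ is fixed once the first $l-1$ observations are given.

## 3 Problem Formulation

Machine $i$ owns $A_i\in\mathbb R^{n\times d_i}$ and the block $x_i\in\mathbb R^{d_i}$. Put $\kappa_i=d_i/n$ and $\kappa=d/n$.

**Assumption 1 (Random design).** *In (1), $A$, $\mathbf w$ and $\mathbf x^\star$ are independent and have independent entries. Moreover:*

1. *the entries of $A$ are $\mathcal N(0,1/n)$, and those of $\mathbf w$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$;*
2. *the entries of $x_i^\star$ are copies of a centered, nonconstant variable $X_i\in[-B,B]$.*

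Sparse signals correspond to $X_i$ having an atom at zero. We write $\mathrm{mmse}_i$ for the function attached to $X_i$, and set $\bar v=\sigma^2+\kappa B^2$. In statements with $n\to\infty$, we keep $p$, $\kappa_i$, $\sigma$ and the laws of the $X_i$ fixed.

As in [6, 26], a *schedule* consists of the sets $T_i$ of clocks at which machine $i$ updates, and the read times $0\le\tau^i_j(t)\le t$, with $\tau_i^i(t)=t$. At clock $t\in T_i$, machine $i$ uses the state that machine $j$ had at clock $\tau_j^i(t)$. We place no bound on the delays. The update $(i,t)$ *sees* the update $(j,t')$ if $t'<\tau^i_j(t)$.

**Assumption 2 (Causal schedule).** *The schedule does not depend on the data, and the relation "sees" is transitive.*

Our upper bounds do not need this assumption. For a lower bound it is natural: without transitivity machines could relay information, so the nominal delays would overstate the real ones. Reads from a parameter server are transitive.

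To count completed rounds, let $\ell_i(0)=0$ and $\ell_i(t+1)=1+\min_j\ell_j(\tau_j^i(t))$ for $t\in T_i$, and put $\ell(t)=\min_i\ell_i(t)$. Here and below, the state of machine $i$ is unchanged when $t\notin T_i$. The BSP schedule, in which every machine updates at every clock without delay, has $\ell(t)=t$. Under the staleness bound $s$ of [26], $\ell(t)\ge\lfloor t/(2s+1)\rfloor$.

We now define the algorithm. Machine $i$ uses Lipschitz scalar maps $\psi_i(\cdot\,;v)$, indexed by a noise level $v>0$ and applied coordinatewise. Set
$$M_i(v)=\kappa_i\,\mathbb E\big[\psi_i(X_i+\sqrt vZ;v)-X_i\big]^2,\qquad \omega_i(v)=\kappa_i\,\mathbb E\,\psi_i'(X_i+\sqrt vZ;v).$$
The machine publishes a vector $\mathbf m_i\in\mathbb R^n$ and a scalar $e_i$. Initially $x_i=0$, $\mathbf m_i=\mathbf 0$ and $e_i=\kappa_i\mathbb EX_i^2$. For $t\in T_i$,

$$\mathsf{msAMP}\ \begin{cases}\mathbf z=\mathbf b-\sum_j\mathbf m_j(\tau^i_j(t)),\qquad v=\sigma^2+\sum_je_j(\tau^i_j(t)),\\ x_i(t+1)=\psi_i\big(x_i(t)+A_i^\top\mathbf z;\,v\big),\\ \mathbf m_i(t+1)=A_ix_i(t+1)-\omega_i(v)\,\mathbf z,\qquad e_i(t+1)=M_i(v).\end{cases}$$

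Dropping the term $\omega_i(v)\mathbf z$ and taking $\psi_i$ to be a proximal map gives msPG with step size one. The correction uses the residual that the machine *actually read*, however old that residual is when the message arrives.

Finally we specify the competitors.

**Definition 3 (Matrix-vector algorithm).** At the update $(i,t)$, machine $i$ knows $\mathbf b$, a shared random seed, and all products computed by the updates that it sees. It computes products $A_iq$ and $A_i^\top u$ one at a time, choosing each argument as an arbitrary measurable function of what it knows. Within one update, the products with $A_i^\top$ must be consecutive. The estimate $\hat{\mathbf x}(t)$ is any measurable function of $\mathbf b$, the seed, and all products computed before clock $t$.

This class contains msAMP, and msPG with any regularizer, step sizes, momentum or delay compensation. A local solver with $k$ gradient steps counts as $k$ updates. Message sizes and all other computation are unrestricted.

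## 4 Convergence Analysis

Our first result shows that the scalars carried by msAMP are its actual errors.

**Theorem 1 (Exact dynamics).** *Let Assumption 1 hold. For every schedule, every $i$ and every $t$, the iterates of msAMP satisfy*
$$\tfrac1n\|x_i(t)-x_i^\star\|^2\to e_i(t)\quad\text{in probability as }n\to\infty.$$

The proof, in Appendix A, embeds the schedule into the known state evolution of AMP with memory. The closest result is that of Ma, Lu and Baron [18], who treat column-partitioned AMP with synchronous rounds of local iterations.

One consequence concerns the Lasso estimator $\hat{\mathbf x}_\lambda$, which corresponds to $g=\lambda\|\cdot\|_1$.

**Theorem 2 (Lasso with unit step size).** *Let Assumption 1 hold with all $X_i$ distributed as $X$, and let $\lambda>0$. There is $\alpha>0$ such that msAMP with soft thresholding at level $\alpha\sqrt v$ has the following property. For every $\varepsilon>0$ there is $m$ such that, for every schedule and every $t$ with $\ell(t)\ge m$,*
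$$\mathbb P\big(\tfrac1n\|\mathbf x(t)-\hat{\mathbf x}_\lambda\|^2>\varepsilon\big)\to0.$$
*Here $\alpha$ depends only on $\lambda,\sigma,\kappa$ and the law of $X$, and $m$ depends only on these and $\varepsilon$.*

The proof is in Appendix B. Neither the step size nor the number of rounds depends on $s$ or $p$. By comparison, the analysis of msPG in [25], which applies to every design, requires a step size below $1/(\|A\|^2(1+2\sqrt p\,s))$.

These results do not tell us whether another algorithm could use the same schedule better. For the rest of this section let $\psi_i$ be the posterior mean. Then
$$M_i(v)=\kappa_i\,\mathrm{mmse}_i(1/v),\qquad\omega_i(v)=M_i(v)/v,\qquad M_i(\infty)=\kappa_i\mathbb EX_i^2.$$
For a schedule and a noise level $\nu>0$, define

$$e_i^\nu(0)=M_i(\infty),\qquad e_i^\nu(t+1)=M_i\Big(\nu+\sum_je_j^\nu(\tau_j^i(t))\Big)\quad(t\in T_i), \tag{3}$$

and let $\mathcal E_\nu(t)=\sum_ie_i^\nu(t)$. We abbreviate $\mathcal E=\mathcal E_{\sigma^2}$.

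To cover infinite horizons we add a *skipping rule* with tolerance $\varepsilon$. After its first update, a machine executes an update only if the value $v$ it reads is at least $\varepsilon$ below the value it last used.

**Theorem 3 (Upper bound).** *Let Assumption 1 hold and let $\varepsilon>0$. Under the skipping rule, each machine executes at most $1+\kappa B^2/\varepsilon$ updates. With probability tending to one,*
$$\tfrac1n\|\mathbf x(t)-\mathbf x^\star\|^2\le\mathcal E_{\sigma^2+\varepsilon}(t)+\varepsilon$$
*holds simultaneously for all schedules and all $t\ge0$.*

The proof is in Appendix C. The delays may be unbounded, out of order, and chosen by an adversary who knows the data.

Our main result shows that this performance cannot be improved.

**Theorem 4 (Lower bound).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\sigma^2/2$. There is $c=c(\varepsilon,\sigma,B,\kappa)>0$ with the following property. Take any matrix-vector algorithm in which each machine $i$ computes at most $c\,d_i$ products, and any $t_{\max}\ge1$. With probability at least $1-c^{-1}p^2t_{\max}e^{-c\min_id_i}$,*
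$$\tfrac1n\|\hat{\mathbf x}(t)-\mathbf x^\star\|^2\ge\mathcal E_{\sigma^2-\varepsilon}(t)-\varepsilon\qquad\text{for all }t\le t_{\max}.$$

For fixed $t$, the function $\nu\mapsto\mathcal E_\nu(t)$ is continuous. Theorems 3 and 4 therefore identify **$\mathcal E(t)$ as the optimal asymptotic error at clock $t$**. One algorithm attains it on all causal schedules without knowing which schedule it faces.

Theorem 4 is nonasymptotic and allows $p$ to grow with $n$. Its budget has the right order, because $d_i$ products reveal all of $A_i$.

The proof, in Appendix D, rests on two inequalities that do not mention the schedule. The first says that an algorithm can align its queries with the noise $\mathbf w$ only as far as it has already located the signal. The second says that machine $i$ can locate its part of the signal only as far as its own queries are aligned with $\mathbf w$. Alternating them along the schedule produces (3).

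The closest results we know are those of Celentano, Montanari and Wu [9] and Montanari and Wu [20]. They prove that AMP is optimal on a single machine, among algorithms with Lipschitz updates and a number of iterations fixed as $n\to\infty$. Even for $p=1$, Theorem 4 removes both restrictions. This matters because for some signal laws the limiting error of AMP is strictly above the Bayes error, a gap conjectured to be computational [2]. Theorem 4 shows that getting below $\inf_t\mathcal E_{\sigma^2-\varepsilon}(t)-\varepsilon$ takes $\Omega(d)$ products, whatever else is computed.

Questions about staleness now become questions about (3). Let $v_*$ be the largest solution of $v=\sigma^2+\sum_iM_i(v)$. Put $\mathcal E_*=v_*-\sigma^2$, $\rho_i=M_i'(v_*)>0$ and $\rho=\sum_i\rho_i$.

**Theorem 5 (Price of staleness).** *Let Assumption 1 hold, and let $\mathcal E^{\rm BSP}$ denote $\mathcal E$ for the BSP schedule.*

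1. *For every schedule, $\mathcal E_*\le\mathcal E(t)\le\mathcal E^{\rm BSP}(\ell(t))$. Moreover $\mathcal E^{\rm BSP}(m)\downarrow\mathcal E_*$.*
2. *Among causal schedules, adding updates or making reads fresher never increases $\mathcal E(t)$.*
3. *Let $p\ge2$ and $\rho<1$. Suppose every machine updates at every clock, and $\tau^i_j(t)=(t-s_j)_+$ for $j\ne i$. Then $(\mathcal E(t)-\mathcal E_*)^{1/t}\to r$, where $r$ is the unique root in $(\max_i\rho_i,1)$ of*
$$\sum_{i=1}^p\frac{\rho_i}{\rho_i+r^{s_i}(r-\rho_i)}=1. \tag{4}$$

The proof is in Appendix E. As long as $\ell(t)\to\infty$, staleness does not change the final accuracy. It only changes the time needed to reach it.

## 5 Economical Implementation

An update of msAMP uses the other machines' states only through $\mathbf z$ and $v$. These can be accumulated on a server, as is done for $A\mathbf x$ in [26, §5].

**Algorithm 1: msAMP on a parameter server**

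*Server.* Initialize $(\mathbf z,v)=(\mathbf b,\ \sigma^2+\sum_i\kappa_i\mathbb EX_i^2)$. Add each pushed increment to $(\mathbf z,v)$, and answer each pull with the current pair.

*Machine $i$.* Initialize $x_i,\mathbf m_i,e_i$ as in §3, set $v_i=\infty$, and repeat:

1. Pull $(\mathbf z,v)$. If $v>v_i-\varepsilon$, pull again.
2. Set $x_i\leftarrow\psi_i(x_i+A_i^\top\mathbf z;v)$ and $\mathbf m'\leftarrow A_ix_i-\omega_i(v)\mathbf z$.
3. Push $(\mathbf m_i-\mathbf m',\ M_i(v)-e_i)$.
4. Set $(\mathbf m_i,e_i,v_i)\leftarrow(\mathbf m',M_i(v),v)$.

The server must process each machine's push before that machine's next pull. For the Lasso, the test in step 1 is omitted.

An update costs two matrix-vector products and a push of $n+1$ numbers. The only substantial extra storage over msPG is $\mathbf m_i$. The skipping rule resembles the filter for insignificant changes in [17].

## 6 Examples

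Consider $p\ge2$ identical machines, so that $\rho_i=\rho/p$, and assume $\rho<1$. When the largest delay is $s$, a system that waits for all messages completes one round every $s+1$ clocks. Its excess error $\mathcal E-\mathcal E_*$ asymptotically shrinks by the factor $\rho$ per round.

**Uniform latency.** If $s_i=s$ for all $i$, then (4) becomes $r^s(r-\rho/p)=\rho(1-1/p)$. Hence
$$r^{s+1}\ge\rho\,(1-1/p).$$
The $s$ additional updates that each machine makes during a round improve the contraction by at most the factor $1-1/p$. With many machines, no matrix-vector algorithm can hide uniform latency.

**One slow link.** If $s_1=s$ and the other delays vanish, then (4) forces $r\to1$ as $s\to\infty$, and
$$r^{s+1}\to\frac{\rho^2(p-1)}{(p-\rho)\big(p(1-\rho)+\rho\big)}.$$
The right side has order $1/p$. For fixed $\rho$ and large $p$, not waiting therefore multiplies the convergence exponent by about $\log p/\log(1/\rho)$, and no matrix-vector algorithm gains more.

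## 7 Related Work

The classical theory of asynchronous iterations is presented in [6]. Later analyses sharpen the dependence on delays or allow them to be unbounded [11, 15, 25]. Delay-independent parameters are available when workers sample blocks at random, independently of the delays [24], which requires each worker to have access to all blocks. Worst-case lower bounds for delayed and parallel optimization appear in [1, 23]. Our use of a dependency graph to define the competitors follows [23]. Those bounds concern orders of magnitude over a function class, whereas ours gives the exact error on a random ensemble.

AMP was introduced in [10] and analyzed in [3, 4, 5, 12, 16]. Sequential update orders are studied in [8, 19], and column partitions in [18]. Matrix-vector lower bounds for eigenvector computation and least squares appear in [7, 22]. Our proof of Theorem 4 borrows the reduction to scalar Gaussian channels by orthogonalization from [20], and the use of truncated likelihood ratios from [22]. The step that removes the Lipschitz assumption is a comparison with a finite family of reference laws in which the algorithm's overlaps are frozen. A different approach to asynchronous sparse recovery is studied experimentally in [21].

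## 8 Conclusion

For model parallel regression with a Gaussian design, recursion (3) gives the best error achievable on every causal schedule, and a corrected form of msPG attains it.

The results have definite limits. The algorithm uses the signal laws and the noise level, and the upper bounds are asymptotic with $p$ fixed. The lower bound concerns matrix-vector access and needs some assumption on the design: a matrix with entries $\pm1/\sqrt n$ is revealed by one exact product with $(1,3,9,\dots)$. Correlated designs and losses other than least squares remain open.

# Supplementary Materials

## A Proof of Theorem 1

We use the following case of the state evolution theorem for AMP with memory ([16]; see also [9, 12]). Let $\iota\in\{1,\dots,p\}^d$ list the block of each coordinate.

**Lemma 2 (State evolution).** *Let Assumption 1 hold. For $k=1,\dots,K$, let $\phi_k$ be linear and let $\chi_k$ be Lipschitz for each value of its last argument. Applying them coordinatewise, set*
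$$\mathbf u^k=\phi_k(\mathbf y^1,\dots,\mathbf y^{k-1},\mathbf w),\qquad \mathbf h^k=A^\top\mathbf u^k-\sum_{l<k}(\partial_l\phi_k)\,\mathbf q^l,$$
$$\mathbf q^k=\chi_k(\mathbf h^k,\mathbf x^\star,\iota),\qquad \mathbf y^k=A\mathbf q^k-\kappa\,\mathbb E[\partial_1\chi_k]\,\mathbf u^k.$$
*Inside expectations, $\phi_k$ is evaluated at $(Y_1,\dots,Y_{k-1},W)$ and $\chi_k$ at $(H_k,X_I,I)$. Here $W\sim\mathcal N(0,\sigma^2)$ and $\mathbb P(I=i)=\kappa_i/\kappa$. The vectors $(H_k)$ and $(Y_k)$ are centered Gaussian, independent of $(W,X_I,I)$, with*
$$\mathbb EH_kH_l=\mathbb E\phi_k\phi_l,\qquad\mathbb EY_kY_l=\kappa\,\mathbb E\chi_k\chi_l.$$
*If $\mathbb EH_k^2>0$ for all $k$, then $\frac1n\langle\mathbf q^k,\mathbf q^l\rangle\to\mathbb EY_kY_l$ in probability.*

The covariance matrices may be singular, by the perturbation argument of [5, 12].

Create one *node* for each initial state and each update, and number the nodes in clock order. For the initial node of machine $i$, take $\phi_k=w$ and $\chi_k=-x\,\mathbb I_{\{\iota=i\}}$.

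An update node $k$ of machine $i$ has parents $k_1,\dots,k_p$, namely the versions of the $p$ machines that it reads. Let $v_k$ be the value of $v$ that it uses, and take
$$\phi_k=w-\sum_jy^{k_j},\qquad\chi_k=\big(\psi_i(x+h;v_k)-x\big)\,\mathbb I_{\{\iota=i\}}.$$

Nodes of different machines have $\chi_k\chi_l=0$, so their variables $Y_k$ are uncorrelated. By induction on $k$, it follows that $\mathbb EY_k^2$ is the scalar $e$ published at node $k$. For an update node,
$$\mathbb EH_k^2=\sigma^2+\sum_j\mathbb EY_{k_j}^2=v_k,\qquad\kappa\,\mathbb E\,\partial_1\chi_k=\omega_i(v_k).$$

Let $x^k$ and $\mathbf m^k$ be the block and the message that msAMP produces at a node $k$ of machine $i$. We claim that $\mathbf q^k$ equals $x^k-x_i^\star$ on block $i$, and that $\mathbf y^k=\mathbf m^k-A_ix_i^\star$.

This holds at the initial nodes. If it holds at the parents of $k$, then
$$\mathbf u^k=\mathbf w+A\mathbf x^\star-\sum_j\mathbf m^{k_j}=\mathbf z.$$
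Block $i$ of $\mathbf h^k=A^\top\mathbf z+\sum_j\mathbf q^{k_j}$ is $A_i^\top\mathbf z+x^{k_i}-x_i^\star$. Since $\tau_i^i(t)=t$, the vector $x^{k_i}$ is the current block of machine $i$. Both claims follow for $k$, and Lemma 2 gives the theorem. ∎

The same construction can hold the nodes of two schedules run on the same data. For update nodes $k,l$ it gives

$$\mathbb E(H_k-H_l)^2=\sum_j\mathbb E(Y_{k_j}-Y_{l_j})^2. \tag{5}$$

If both nodes belong to machine $i$, it also gives

$$\tfrac1n\|x^k-x^l\|^2\to\mathbb E(Y_k-Y_l)^2=\kappa_i\,\mathbb E\big[\psi_i(X_i+H_k;v_k)-\psi_i(X_i+H_l;v_l)\big]^2. \tag{6}$$

## B Proof of Theorem 2

Write $M_i(v)=\kappa_iS(v)$ and $\Phi(v)=\sigma^2+\kappa S(v)$. Bayati and Montanari [4, §1] show that $\alpha$ can be chosen so that the following hold.

- The map $\Phi$ is nondecreasing, and its iterates converge monotonically from every start to a unique fixed point $v_\lambda$.
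- The number $\beta=\kappa\,\mathbb P(|X+\sqrt{v_\lambda}Z|>\alpha\sqrt{v_\lambda})$ satisfies $\lambda=\alpha\sqrt{v_\lambda}(1-\beta)$. In particular $\beta<1$.
- The BSP iterates satisfy $\lim_{m}\lim_n\frac1n\|\mathbf x^{\rm BSP}(m)-\hat{\mathbf x}_\lambda\|^2=0$.

They use the empirical Onsager coefficient. It converges to ours, so at each fixed clock the two iterations differ by $o(\sqrt n)$.

Call the value of $\ell_i$ attached to a node its *depth*. Since $S(0)=0$ and $S(v)\to\infty$, there is $v^+\ge v_\lambda$ with $S(0)\le\mathbb EX^2\le S(v^+)$. The intervals $[\Phi^m(0),\Phi^m(v^+)]$ are nested and shrink to $v_\lambda$. By induction over the nodes, every update node of depth at least $m$ has $v_k$ in the $m$-th interval. Thus $v_k\to v_\lambda$ as the depth grows, uniformly over $p$ and the schedule.

If $H,H'$ are centered jointly Gaussian variables with equal variance, and $f$ is Lipschitz, then
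$$\mathbb E\big(f(H)-f(H')\big)^2\le\mathbb Ef'(H)^2\cdot\mathbb E(H-H')^2.$$
To see this, expand $f$ in Hermite polynomials and use $1-a^j\le j(1-a)$, where $a\in[-1,1]$ is the correlation.

Let $\Delta_m\le4v^+$ be the supremum of $\mathbb E(H_k-H_l)^2$ over update nodes of depth at least $m$, over all $p$ and all pairs of schedules. For such nodes, replace $v_k,v_l$ in (6) by $v_\lambda$ and rescale $H_k,H_l$ to variance $v_\lambda$. The expectation changes by $o(1)$ as $m\to\infty$, uniformly. The inequality above, applied given $X$, then yields
$$\mathbb E(Y_k-Y_l)^2\le\frac{\kappa_i}{\kappa}\big(\beta\Delta_m+o(1)\big).$$

By (5), $\Delta_{m+1}\le\beta\Delta_m+o(1)$, so $\Delta_m\to0$. Summing (6) over the blocks shows that, for $\ell(t)\ge m$,
$$\lim_n\tfrac1n\|\mathbf x(t)-\mathbf x^{\rm BSP}(m)\|^2\le\beta\Delta_m+o(1).$$
The triangle inequality completes the proof. ∎

## C Proof of Theorem 3

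Every value $v$ that is read lies in $[\sigma^2,\bar v]$. The values used by one machine decrease by at least $\varepsilon$ each time, which gives the bound on the number of updates.

Let $e_i(t)$ be the scalars held by the algorithm. We show by induction on $t$ that $e_i(t)\le e_i^{\sigma^2+\varepsilon}(t)$. Suppose machine $i$ reads $v$ at clock $t$. Whether or not it skips, afterwards $e_i(t+1)=M_i(v')$ for some $v'\le v+\varepsilon$. Since $M_i$ is increasing,
$$e_i(t+1)\le M_i\Big(\sigma^2+\varepsilon+\sum_je_j(\tau_j^i(t))\Big)\le e_i^{\sigma^2+\varepsilon}(t+1).$$

Now list the executed updates in clock order, recording for each its machine and its parents. This *pattern* determines all the scalars, and it determines all the vectors as functions of the data. A pattern has at most $p(1+\kappa B^2/\varepsilon)$ updates, so the number of patterns is finite and independent of $n$.

Each pattern is a run of msAMP without skipping on some finite schedule. By Theorem 1 and a union bound, with probability tending to one every node of every pattern has $\frac1n\|x^k-x_i^\star\|^2$ within $\varepsilon/p$ of its scalar. On this event the theorem holds for all schedules and all clocks. ∎

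## D Proof of Theorem 4

We condition on the seed, so that the algorithm is deterministic. A *run* is a deterministic procedure that receives $\mathbf b$ and then requests products one at a time, adaptively. It may use $c\,d_j$ products of machine $j$, plus one further product with $A_j$.

At the end of a run, let $U_j\subseteq\mathbb R^n$ be the span of the vectors multiplied by $A_j^\top$. Let $V_j\subseteq\mathbb R^{d_j}$ be the span of those multiplied by $A_j$. Define
$$\Gamma_j=\frac{\|P_{U_j}\mathbf w\|^2}{n\sigma^4},\qquad R_j=\frac{\|P_{V_j}^\perp x_j^\star\|^2}{n}.$$

**Lemma 3.** *For every $\delta>0$ there is $c=c(\delta,\sigma,B,\kappa)>0$ such that every run satisfies the following.*

*(a) With probability at least $1-c^{-1}e^{-cn}$,*
$$\max_j\Gamma_j\le\frac1{\sigma^2+\sum_jR_j}+\delta.$$

*(b) For every $j$ and every fixed $\gamma\in[0,2/\sigma^2]$,*
$$\mathbb P\Big(\Gamma_j\le\gamma\ \text{ and }\ R_j<\kappa_j\big(\mathrm{mmse}_j(\gamma)-\delta\big)\Big)\le c^{-1}e^{-cd_j}.$$

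### D.1 Proof of Lemma 3(a)

Condition on $\mathbf x^\star$. All observations are then linear in the Gaussian pair $(A,\mathbf w)$, so Lemma 1 applies. Let $U=\sum_jU_j$, which has dimension at most $c\kappa n$.

The only observations that involve $P_U^\perp A$ or $P_U^\perp\mathbf w$ are the matrices $P_U^\perp A_jP_{V_j}$ and the vector $P_U^\perp\mathbf b$. Given these matrices, observing $P_U^\perp\mathbf b$ amounts to observing
$$P_U^\perp\mathbf w+\sum_jP_U^\perp A_jP_{V_j}^\perp x_j^\star.$$
For fixed subspaces, the two terms are independent isotropic Gaussians on $U^\perp$, with variances $\sigma^2$ and $\sum_jR_j$. They are also independent of the other observations.

Put $v=\sigma^2+\sum_jR_j$. Given $\mathbf x^\star$ and the run, $P_U^\perp\mathbf w$ is therefore Gaussian with covariance $(\sigma^2-\sigma^4/v)P_U^\perp$.

A noncentral chi-square variable stochastically dominates the central one. Take $\delta'=\min\{\delta\sigma^2,1\}/2$ and $c$ small. By chi-square concentration, with the required probability,
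$$\|P_U^\perp\mathbf w\|^2\ge(1-\delta')\,n\,(\sigma^2-\sigma^4/v),\qquad\|\mathbf w\|^2\le(1+\delta')\,n\sigma^2.$$
Subtracting gives $\|P_U\mathbf w\|^2\le n\sigma^4(1/v+\delta)$. Since $U_j\subseteq U$, the claim follows. ∎

### D.2 Proof of Lemma 3(b)

In this proof, $C$ denotes constants that depend only on $\sigma,B,\kappa$.

**Step 1: reduction to one machine.** Condition on $(A_l,x_l^\star)$ for all $l\ne j$, and write $A,x,d$ for $A_j,x_j^\star,d_j$. The run becomes a deterministic procedure that receives $y=Ax+\mathbf w$ and requests at most $N\le cd+1$ products with $A$ or $A^\top$.

Call step $k$ *left* if it requests $A^\top u_k$, and *right* if it requests $Aq_k$. By Gram–Schmidt we may discard redundant requests and assume that the $u_k$ are orthonormal, and likewise the $q_k$.

Let $U,V$ be the spans just before step $k$. The new part of the answer is
$$o_k=\sqrt n\,P_V^\perp A^\top u_k\quad\text{(left)},\qquad o_k=\sqrt n\,P_U^\perp Aq_k\quad\text{(right)}.$$
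The rest of the answer is determined by earlier answers. We call $(y,o_1,o_2,\dots)$ the *transcript*.

**Step 2: the law of the transcript.** Put $\theta_0=\|x\|/\sqrt n$. Put $\theta_k=\langle x,q_k\rangle/\sqrt n$ at right steps, and $\theta_k=0$ for all other $1\le k\le N$. Then $\theta$ lies in
$$\Theta=\Big\{\theta\in\mathbb R^{N+1}:\ \sum_{k\ge1}\theta_k^2\le\theta_0^2\le B^2d/n\Big\}.$$
For any $\theta\in\Theta$, define
$$v_k(\theta)=\sigma^2+\theta_0^2-\sum_{1\le l<k}\theta_l^2\in[\sigma^2,\bar v],\qquad z_k(\theta)=P_U^\perp\Big(y-\sqrt n\sum_{\text{right }l<k}\theta_lAq_l\Big).$$
For a given $\theta$, both are computable from the transcript before step $k$.

Let $\xi=P_V^\perp x$ and $A'=P_U^\perp AP_V^\perp$. At the true $\theta$,
$$v_k=\sigma^2+\|\xi\|^2/n,\qquad z_k=A'\xi+P_U^\perp\mathbf w.$$
By Lemma 1, given $x$ and the past, $z_k$ is the only information about $(A',P_U^\perp\mathbf w)$. Gaussian regression shows that $A'$ has conditional mean $z_k\xi^\top/(nv_k)$. Its rows, in an orthonormal basis of $U^\perp$, are conditionally independent with covariance $\frac1n\big(P_V^\perp-\xi\xi^\top/(nv_k)\big)$.

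Hence, given $x$, the transcript is generated by the kernels

$$y\sim\mathcal N(0,v_1I),\qquad o_k\sim\mathcal N\Big(\frac{\theta_kz_k}{v_k},\ \Big(1-\frac{\theta_k^2}{v_k}\Big)P_U^\perp\Big)\quad\text{(right)}, \tag{7}$$

$$o_k\sim\mathcal N\Big(a_k\xi,\ P_V^\perp-\frac{\xi\xi^\top}{nv_k}\Big),\qquad a_k=\frac{\langle z_k,u_k\rangle}{\sqrt n\,v_k}\quad\text{(left)}. \tag{8}$$

Set $a_k=0$ for all other $k\le N$.

At a left step, the same regression shows that $g_k=\langle\mathbf w,u_k\rangle-\sigma^2\sqrt n\,a_k$ is conditionally a centered Gaussian with variance at most $\sigma^2$. It is determined by $x$ and the transcript through step $k$, because $\langle\mathbf w,u_k\rangle=\langle y,u_k\rangle-\langle x,A^\top u_k\rangle$. Successive conditioning gives
$$\mathbb E\exp\Big(\sum_kg_k^2/(4\sigma^2)\Big)\le2^{N/2}.$$

Let $\zeta\in(0,1)$ be a small constant, to be chosen below. Define the event
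$$\mathcal G=\Big\{\|A\|\le C,\quad\|y\|\le C\sqrt n,\quad\sum_kg_k^2\le\sigma^4\zeta^2n\Big\}.$$
For $C$ large, standard Gaussian norm bounds and Markov's inequality give

$$\mathbb P(\mathcal G^c)\le2e^{-n}+2^{N/2}e^{-\sigma^2\zeta^2n/4}. \tag{9}$$

The numbers $\langle\mathbf w,u_k\rangle/(\sigma^2\sqrt n)$ have sum of squares $\Gamma_j$. So on $\mathcal G\cap\{\Gamma_j\le\gamma\}$, the vector $a=(a_k)$ is within distance $\zeta$ of the ball of radius $\sqrt\gamma$ in $\mathbb R^N$.

**Step 3: reference laws.** Fix deterministic $\tilde\theta\in\Theta$ and $\tilde a\in\mathbb R^N$ with $\|\tilde a\|^2\le\gamma$. We define a law $\mathbb Q$ for $x$ and the transcript. Draw $x$ from its prior and run the same procedure, with two changes:

- use (7) with $\tilde\theta$ in place of $\theta$, including inside $v_k$ and $z_k$;
- replace (8) by $o_k\sim\mathcal N(\tilde a_kP_V^\perp x,\ P_V^\perp)$.

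Let $\tilde x=\sqrt n\sum_{\text{right }k}\tilde\theta_kq_k$, which is a function of the transcript, and let
$$\mathcal B=\big\{\|x-\tilde x\|^2\le d\,(\mathrm{mmse}_j(\gamma)-\delta/2)\big\}.$$

Under $\mathbb Q$, the transcript can be generated from randomness independent of $x$, together with the vectors $r_k=\tilde a_kx+Z_k$, $k\le N$. Here the $Z_k$ are independent standard Gaussian vectors, and a left step returns $P_V^\perp r_k$.

Given the $r_k$ and the auxiliary randomness, the coordinates of $x$ are independent. Their posterior variances are i.i.d. variables in $[0,B^2]$, with mean $\mathrm{mmse}_j(\|\tilde a\|^2)\ge\mathrm{mmse}_j(\gamma)$.

Clipping $\tilde x$ to $[-B,B]^d$ only reduces its error. After clipping, each squared coordinate error lies in $[0,4B^2]$ and has conditional mean at least the posterior variance. Apply Hoeffding's inequality with deviation $\delta d/4$, once to the posterior variances and once, conditionally, to the squared errors. This gives

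$$\mathbb Q(\mathcal B)\le2e^{-c_1d},\qquad c_1=\delta^2/(128B^4). \tag{10}$$

**Step 4: change of measure.** Let $D_k$ be the Rényi divergence of the true kernel at step $k$ from the reference kernel, where step $0$ generates $y$. It is a function of $x$ and the past. Let $\Lambda$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ of $x$ and the transcript.

Successive conditioning gives $\mathbb E_{\mathbb Q}[\Lambda^2e^{-\sum_kD_k}]\le1$. By Cauchy–Schwarz, for every number $\bar D$,

$$\mathbb P\Big(\mathcal B,\ \sum_kD_k\le\bar D\Big)\le\sqrt{e^{\bar D}\,\mathbb Q(\mathcal B)}. \tag{11}$$

We now bound $\sum_kD_k$ on the event that $\mathcal G$ holds and

$$\|\theta-\tilde\theta\|\le\zeta\sqrt{d/n},\qquad\|a-\tilde a\|\le2\zeta. \tag{12}$$

At a left step, the two kernels differ only in the direction of $\xi$. Their variances in that direction are $\sigma^2/v_k\le1$ and $1$. By (2),
$$D_k\le(a_k-\tilde a_k)^2B^2d+\tfrac12\log(\bar v/\sigma^2).$$
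So the left steps contribute at most $C\zeta^2d+CN$.

For the other steps, put $h=\|\theta-\tilde\theta\|$. On $\mathcal G$, orthonormality of the $q_l$ gives
$$|v_k(\theta)-v_k(\tilde\theta)|\le Ch,\qquad\|z_k(\theta)-z_k(\tilde\theta)\|\le C\sqrt n\,h,\qquad\|z_k(\theta)\|+\|z_k(\tilde\theta)\|\le C\sqrt n.$$
At a right step, the two variances in (7) therefore differ by at most $C(|\theta_k-\tilde\theta_k|+|\theta_k|h)$. The two means differ by at most $\sqrt n$ times a bound of the same form. Both variances have the form $v_{k+1}/v_k$, so they are at least $\sigma^2/\bar v$. For small $\zeta$, formula (2) in at most $n$ dimensions gives
$$D_k\le Cn\big((\theta_k-\tilde\theta_k)^2+\theta_k^2h^2\big).$$
Similarly $D_0\le Cnh^2$. These terms sum to at most $Cnh^2\le C\zeta^2d$. Altogether,

$$\sum_kD_k\le\bar D:=C\zeta^2d+CN. \tag{13}$$

**Step 5: union bound.** Take a $\zeta\sqrt{d/n}$-net of $\Theta$ and a $\zeta$-net of the ball of radius $\sqrt\gamma$, each contained in the set it covers. By the volume bound, there are at most $(C/\zeta)^{2N+1}$ pairs $(\tilde\theta,\tilde a)$.

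Suppose that $\mathcal G$ and the event in part (b) both occur. By Step 2, some pair satisfies (12), and hence (13). For this pair, if $\zeta^2\le\delta/2$,
$$\|x-\tilde x\|^2=nR_j+\|P_{V_j}x-\tilde x\|^2\le d\,\big(\mathrm{mmse}_j(\gamma)-\delta+\zeta^2\big),$$
so $\mathcal B$ occurs. By (9), (10) and (11), the probability in part (b) is at most
$$2e^{-n}+2^{N/2}e^{-\sigma^2\zeta^2n/4}+\sqrt2\,(C/\zeta)^{2N+1}\exp\Big(\tfrac12\big(C\zeta^2d+CN-c_1d\big)\Big).$$

Choose $\zeta$ small enough for the requirements above and for $C\zeta^2\le c_1/2$. Since $N\le cd+1$ and $n\ge d/\kappa$, the sum is at most $c^{-1}e^{-cd}$ once $c$ is small enough. ∎

### D.3 Completion of the proof

Let $\delta=\min\{\varepsilon/(2\kappa),\ \varepsilon/(2\bar v^2)\}$, and write $e_j$ for $e_j^{\sigma^2-\varepsilon}$. For each update $(i,t)$ put
$$v(i,t)=\sigma^2-\varepsilon+\sum_je_j(\tau_j^i(t))\in[\sigma^2/2,\ \bar v-\varepsilon].$$
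Let $\gamma_j(t)=1/v(j,t')$, where $(j,t')$ is the last update of machine $j$ before clock $t$. If there is no such update, let $\gamma_j(t)=0$. These numbers are deterministic, and
$$e_j(t)=\kappa_j\,\mathrm{mmse}_j(\gamma_j(t)).$$

Let $\Gamma_j(t)$ be the quantity $\Gamma_j$ formed from the products that machine $j$ computes before clock $t$. We apply Lemma 3 at most $4p^2t_{\max}$ times, to runs that are specified in advance, and we work outside all the exceptional events. We claim that

$$\Gamma_j(t)\le\gamma_j(t)\qquad\text{for all }j\text{ and all }t\le t_{\max}. \tag{14}$$

At $t=0$ both sides vanish. Suppose (14) holds through clock $t<t_{\max}$, and let $t\in T_i$.

Consider the procedure that executes, in clock order, the updates seen by $(i,t)$, and then the products of $(i,t)$ that precede its products with $A_i^\top$. By transitivity, each of these updates has all its inputs available. So this procedure is a run, and it computes the same products as the algorithm does.

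In this run, $\Gamma_j=\Gamma_j(\tau^i_j(t))\le\gamma_j(\tau^i_j(t))$ for every $j$. Lemma 3(b) gives $R_j\ge e_j(\tau_j^i(t))-\kappa_j\delta$. Therefore
$$\sigma^2+\sum_jR_j\ge v(i,t)+\varepsilon/2.$$

Extend the run by the products with $A_i^\top$ in the update $(i,t)$. They are consecutive, so no $V_j$ changes. Lemma 3(a) and the choice of $\delta$ give
$$\Gamma_i(t+1)\le\frac1{v(i,t)+\varepsilon/2}+\delta\le\frac1{v(i,t)}=\gamma_i(t+1).$$
This proves (14).

Finally, fix $t\le t_{\max}$ and $j$. Consider the run consisting of all updates before clock $t$, followed by the product $A_j\hat x_j(t)$. Then $\hat x_j(t)\in V_j$. By (14) and Lemma 3(b),
$$\tfrac1n\|\hat x_j(t)-x_j^\star\|^2\ge R_j\ge e_j(t)-\kappa_j\delta.$$
Summing over $j$ gives the error bound. A union bound over the applications of Lemma 3 gives the stated probability, after decreasing $c$. ∎

## E Proof of Theorem 5

**Item 1.** Let $v^{(0)}=\infty$ and $v^{(m+1)}=\sigma^2+\sum_jM_j(v^{(m)})$. The $M_j$ are continuous and increasing, so $v^{(m)}\downarrow v_*$. Also $\mathcal E^{\rm BSP}(m)=\sum_jM_j(v^{(m)})$.

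Write $e_i$ for $e_i^{\sigma^2}$. Induction on $t$ in (3) gives
$$M_i(v_*)<e_i(t)\le M_i\big(v^{(\ell_i(t))}\big).$$
Summing over $i$ proves the item.

**Item 2.** On a causal schedule, each update reads versions at least as recent as those read by the previous update of the same machine. By induction, $e_i(t)$ is therefore nonincreasing in $t$.

Let a second causal schedule have $T_i'\supseteq T_i$, and read times on $T_i$ that are at least as late. We show by induction that its solution satisfies $e_i'(t)\le e_i(t)$. For $t\in T_i$, the value it reads from machine $j$ is at most $e_j'(\tau_j^i(t))\le e_j(\tau_j^i(t))$, and $M_i$ is increasing. For $t\notin T_i$, we have $e_i'(t+1)\le e_i'(t)\le e_i(t)=e_i(t+1)$.

**Item 3.** The left side of (4) is strictly decreasing on $[\max_i\rho_i,1]$. It exceeds one at the left endpoint because $p\ge2$, and it equals $\rho<1$ at the right endpoint. So $r$ exists and is unique.

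Let $u_i=\rho_i/(r-\rho_i+\rho_ir^{-s_i})>0$. Equation (4) says that $\sum_jr^{-s_j}u_j=1$. It follows that

$$r\,u_i=\rho_i\Big(u_i+\sum_{j\ne i}r^{-s_j}u_j\Big). \tag{15}$$

By item 1, the quantities $f_i(t)=e_i(t)-M_i(v_*)$ are positive and tend to zero. Fix $\zeta\in(0,1)$. By differentiability of $M_i$ at $v_*$, for all large $t$,
$$1-\zeta\le\frac{f_i(t+1)}{\rho_i\big(f_i(t)+\sum_{j\ne i}f_j(t-s_j)\big)}\le1+\zeta.$$

Choose $C$ such that
$$C^{-1}\big((1-\zeta)r\big)^tu_i\le f_i(t)\le C\big((1+\zeta)r\big)^tu_i$$
for all $i$, on a sufficiently late window of $1+\max_js_j$ consecutive clocks. By (15) and induction, these bounds persist at all later clocks. Summing over $i$, taking $t$-th roots, and letting $\zeta\to0$ proves the claim. ∎
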